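# Honest adaptive confidence sets for the diffusion coefficient from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary scalar diffusion with unknown drift $b$ and diffusion coefficient $\sigma$ is observed $N$ times at a fixed step, with Gaussian errors of known variance. The function $\sigma$ is bounded from above and below, and $b$ is dissipative with linear growth. In Gaussian deconvolution from independent data, confidence sets cannot adapt to smoothness. We prove that for a diffusion they can. We build one confidence set which is valid for all continuous coefficients in this class. If $\sigma^2$ and $b$ have Hölder regularities $\beta\geq1$ and $\beta-1$, its diameter for $1/\sigma^2$, in the $H^{-1}$ norm on a compact interval, has the minimax order $(\log N)^{-(\beta+1)/2}$. Neither self-similarity nor an upper bound on $\beta$ is required. Among sets valid for regularity $\alpha\in[1,\beta]$, the best $L^2$ diameter for $\sigma^2$ has order $(\log N)^{-\alpha(\beta+1)/(2\alpha+2)}$. It becomes $N^{-\alpha/(4\alpha+4)}$ at an Ornstein–Uhlenbeck process. The corresponding rates for the drift are also obtained, with matching lower bounds throughout.

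**Keywords**: adaptive confidence sets; deconvolution; diffusion coefficient; noisy data; reversibility.

**Subject Classification:** primary 62G15, secondary 62M05

## 1 Introduction

Let $(X_t)$ be a stationary solution of

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t, \tag{1}$$

with $b$ and $\sigma$ unknown. The available data are

$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=0,\dots,N+1, \tag{2}$$

where the errors $\varepsilon_k$ are independent $\mathscr N(0,\tau^2)$ variables, independent of $X$. The step $\delta$ and the variance $\tau^2$ are fixed and known. We ask how small a confidence set for $\sigma^2$ on $A=[0,1]$ can be when the smoothness of the coefficients is unknown. The set must be *honest*: its coverage must hold uniformly over the whole model.

Schmisser (2012) estimates $\sigma^2$ from noisy data by applying the model selection method of Comte *et al.* (2007) to local means. Her estimator adapts to the unknown smoothness, but it comes with no confidence statement, and its risk bound contains a term $\delta^{1/2}$. Hoffmann *et al.* (2012) and Maillet and Szymanski (2024) also need $\delta\to0$, for the volatility path and the invariant density respectively. At a fixed step, noisy Markov chains are treated by deconvolution (Lacour, 2008), and Gaussian errors then lead to logarithmic rates (Fan, 1991). Without noise, Gobet *et al.* (2004) obtain the minimax rates at a fixed step, and Söhl and Trabs (2016) build adaptive confidence bands under self-similarity.

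The general theory suggests that little can be hoped for. With direct observations, an $L^2$ ball which is honest for regularity $\alpha$ adapts only up to regularity $2\alpha$ (Robins and van der Vaart, 2006; Bull and Nickl, 2013). In Gaussian deconvolution from independent data, it does not adapt at all. Indeed, multiplying a Gaussian density by $1+ch^\alpha\sin(x/h)$, with $h=c(\log N)^{-1/2}$, makes no detectable change; see Butucea (2007) for the related testing rates.

We show that diffusions behave differently. An oscillation of $\sigma^2$ may be too fine to be located, but it still changes the law of three consecutive observations. The change is quadratic in the $H^{-1}$ norm of the oscillation, and no choice of drift can cancel it. We turn this into a stability inequality in which *only one of the two diffusions compared is smooth*. Adaptive confidence sets follow from it. To our knowledge, this inequality and the resulting rates are new. Stability estimates for noise-free low-frequency data, such as those of Nickl (2024), assume that both diffusions are smooth.

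The proof starts from reversibility. Given $X_\delta$, the variables $X_0$ and $X_{2\delta}$ are independent and have the same law. Hence

$$\mathbb E\left[\left(\mathbb E(f(X_{2\delta})\mid X_\delta)-g(X_\delta)\right)^2\right]=\mathbb E\left[(f(X_0)-g(X_\delta))(f(X_{2\delta})-g(X_\delta))\right].$$

The right-hand side can be estimated through the noise when $f$ and $g$ are regular enough, however rough the conditional expectation is. Such a use of replicates is familiar from sensitivity analysis (Sobol', 2001). As in Hansen *et al.* (1998) and Gobet *et al.* (2004), we recover the coefficients from eigenfunctions. To reach $\sigma^2$, we use an energy identity of the kind that underlies the fourth moment theorems of Ledoux (2012) and Azmoodeh *et al.* (2014). It is combined with Stein's method, as in Nourdin and Peccati (2009).

Section 2 describes the model. Section 3 contains the stability inequality (Theorem 1), the confidence sets (Theorem 2) and the lower bounds (Theorem 3). Section 4 discusses examples and limitations. The theorems are proved in Section 5, and three analytic lemmas in the Appendix.

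## 2 Model and assumptions

### 2.1 Assumptions

Write $a=\sigma^2$ and $\theta=(a,b)$, and fix $K>1$.

**Assumption 1.** *The functions $a$ and $b$ are continuous and, for all $x\in\mathbb R$,*

$$K^{-1}\le a(x)\le K,\qquad |b(x)|\le K(1+|x|),\qquad xb(x)\le K-x^2/K.$$

The set of these parameters is denoted by $\Theta$. For $\theta\in\Theta$, equation (1) has a non-exploding weak solution, unique in law (Karatzas and Shreve, 1991, Section 5.5). It is reversible with respect to the density

$$\pi(x)\propto\frac1{a(x)}\exp\left(2\int_0^x\frac{b(u)}{a(u)}du\right).$$

**Assumption 2.** *The variable $X_0$ has density $\pi$.*

**Assumption 3.** *The errors are i.i.d. $\mathscr N(0,\tau^2)$ and independent of $X$. The numbers $\delta>0$ and $\tau>0$ are fixed and known.*

The law of the data is denoted by $\mathbb P_\theta$. We call $\theta$ an *Ornstein–Uhlenbeck parameter* if $a$ is constant and $b$ is affine.

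### 2.2 Regularity classes and distances

Let $V(x)=1+x^2$. For $s\ge0$ and $R\ge1$, write $f\in\mathscr C^s(R)$ if

$$\|f\|_{C^s([x-1,x+1])}\le R\,V(x)^R\qquad\text{for all }x\in\mathbb R.$$

Here $C^0$ is the supremum norm and $C^s$ is the Hölder norm. For an integer $s\geq1$, the derivative of order $s-1$ is required to be Lipschitz. For each $s\ge1$ we fix a radius $R_s$ and set

$$\Theta_s=\left\{\theta\in\Theta:\ a\in\mathscr C^s(R_s),\ b\in\mathscr C^{s-1}(R_s)\right\}.$$

The $H^{-1}$ norm of $f$ is the $L^2(A)$ norm of its primitive with mean zero on $A$. Equivalently,

$$\|f\|_{-1}=\sup\left\{\int_Af\chi:\ \chi\in H^1_0(A),\ \|\chi'\|_{L^2(A)}\le1\right\}.$$

For $\theta=(a,b)$ and $\theta_0=(a_0,b_0)$, three distances are used:

$$d_{-1}(\theta,\theta_0)=\left\|\frac1a-\frac1{a_0}\right\|_{-1},\quad d_\sigma(\theta,\theta_0)=\|a-a_0\|_{L^2(A)},\quad d_b(\theta,\theta_0)=\|b-b_0\|_{L^2(A)}.$$

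The corresponding diameters are written $\operatorname{diam}_{-1}$, $\operatorname{diam}_\sigma$ and $\operatorname{diam}_b$.

## 3 Confidence sets

### 3.1 Notations

Let $U_k=(Y_{k-1},Y_k,Y_{k+1})$. Denote by $Q_\theta$ the law of $U_1$, and by $\hat Q_N$ the empirical law of $U_1,\dots,U_N$. Choose $\omega>0$ such that $\sup_{\theta\in\Theta}\mathbb E_\theta\exp(3\omega Y_0^2)<\infty$, which is possible by Lemma 1 below. With multi-index notation, set

$$\mathscr D(Q,Q')^2=\sum_{j\in\mathbb N^3}\frac{\omega^{|j|}}{j!}\left(\int y^j\,d(Q-Q')(y)\right)^2 .$$

This is the maximum mean discrepancy (Gretton *et al.*, 2012) for the kernel $\exp(\omega\,y\cdot y')$. We prove in Section 5.3 that there is a constant $C_0=C_0(K,\delta,\tau,\omega)$ such that

$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathscr D(\hat Q_N,Q_\theta)^2\le C_0/N. \tag{3}$$

For a level $\eta\in(0,1/4)$, define

$$\mathscr S_N=\left\{\theta\in\Theta:\ \mathscr D(\hat Q_N,Q_\theta)^2\le \frac{C_0}{\eta N}\right\}.$$

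This set involves no bandwidth and no regularity index.

### 3.2 Stability inequality

**Theorem 1.** *Grant Assumptions 1–3. Let $\beta\ge1$, $\theta_0\in\Theta_\beta$ and $\theta\in\Theta$, and suppose that $\mathscr D(Q_\theta,Q_{\theta_0})\le D$ for some $D\in(0,1/2]$. Set*

$$\gamma=\left(\log(1/D)\right)^{-(\beta+1)/2},$$

*or $\gamma=\sqrt D$ if $\theta_0$ is an Ornstein–Uhlenbeck parameter. Then:*

**(i)** $d_{-1}(\theta,\theta_0)\le C\gamma$.

**(ii)** *If moreover $\theta\in\Theta_\alpha$ with $1\le\alpha\le\beta$, then*

$$d_\sigma(\theta,\theta_0)\le C\gamma^{\alpha/(\alpha+1)}\qquad\text{and}\qquad d_b(\theta,\theta_0)\le C\gamma^{(\alpha-1)/(\alpha+1)}.$$

*The constant $C$ depends only on $K,\delta,\tau,\omega$ and on the regularity classes involved.*

In (i), the coefficients of $\theta$ are merely continuous. The rate is nevertheless the one which would hold if both parameters were in $\Theta_\beta$.

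### 3.3 Convergence rates

**Theorem 2.** *Under Assumptions 1–3, for all $N\ge2$ and $\theta_0\in\Theta$,*

$$\mathbb P_{\theta_0}(\theta_0\in\mathscr S_N)\ge1-\eta.$$

*Let $\beta\geq 1$ and $\theta_0\in\Theta_\beta$. Set $r_N=(\log N)^{-(\beta+1)/2}$, or $r_N=N^{-1/4}$ if $\theta_0$ is an Ornstein–Uhlenbeck parameter. On the event $\{\theta_0\in\mathscr S_N\}$,*

$$\operatorname{diam}_{-1}\mathscr S_N\le Cr_N$$

*and, for $1\le\alpha\le\beta$,*

$$\operatorname{diam}_\sigma(\mathscr S_N\cap\Theta_\alpha)\le Cr_N^{\alpha/(\alpha+1)},\qquad \operatorname{diam}_b(\mathscr S_N\cap\Theta_\alpha)\le Cr_N^{(\alpha-1)/(\alpha+1)}.$$

*The constant $C$ depends on $\eta$ and on the quantities listed in Theorem 1.*

The set $\mathscr S_N\cap\Theta_\alpha$ is honest on $\Theta_\alpha$. The orders of the diameters are as follows.

| Distance | Honest on | $\theta_0\in\Theta_\beta$ | $\theta_0$ Ornstein–Uhlenbeck |
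|---|---|---|---|
| $d_{-1}$ | $\Theta$ | $(\log N)^{-\frac{\beta+1}2}$ | $N^{-\frac14}$ |
| $d_\sigma$ | $\Theta_\alpha$ | $(\log N)^{-\frac{\alpha(\beta+1)}{2(\alpha+1)}}$ | $N^{-\frac{\alpha}{4(\alpha+1)}}$ |
| $d_b$ | $\Theta_\alpha$ | $(\log N)^{-\frac{(\alpha-1)(\beta+1)}{2(\alpha+1)}}$ | $N^{-\frac{\alpha-1}{4(\alpha+1)}}$ |

### 3.4 Lower bounds

The classes must leave room for perturbations.

**Assumption 4.** *There is an Ornstein–Uhlenbeck parameter $\theta_*=(a_*,b_*)$, with $b_*(x)=-\lambda x$, which belongs to $\Theta_\alpha\cap\Theta_\beta$ with constants strictly smaller than $K,R_\alpha,R_\beta$.*

**Theorem 3.** *Let $1\le\alpha\le\beta$ and grant Assumptions 1–4. There is $c>0$ such that the following holds for $N$ large enough. Let $\mathscr S$ be any confidence set with $\inf_{\theta\in\Theta_\alpha}\mathbb P_\theta(\theta\in\mathscr S)\ge1-\eta$. Then the inequalities*

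$$\operatorname{diam}_{-1}\mathscr S\ge cr_N,\qquad\operatorname{diam}_\sigma\mathscr S\ge cr_N^{\alpha/(\alpha+1)},\qquad\operatorname{diam}_b\mathscr S\ge cr_N^{(\alpha-1)/(\alpha+1)}$$

*hold with $\mathbb P_{\theta_0}$-probability at least $1-3\eta$ in each of the following cases:*

**(i)** *$r_N=(\log N)^{-(\beta+1)/2}$, for some $\theta_0\in\Theta_\alpha\cap\Theta_\beta$ depending on $N$;*

**(ii)** *$r_N=N^{-1/4}$ and $\theta_0=\theta_*$.*

*When $\alpha=\beta$, the three rates in (i) are also lower bounds for the maximal risk of any estimator on $\Theta_\beta$.*

*Remark 1.* For $d_{-1}$, adaptation is therefore complete. The set $\mathscr S_N$ is honest on all of $\Theta$, and it is as small as the error of the best estimator which knows $\beta$. For $d_\sigma$, the estimation rate $(\log N)^{-\beta/2}$ cannot be reached when $\beta>\alpha$. However, the optimal exponent grows without bound with $\beta$, so there is no analogue of the classical limit $2\alpha$.

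## 4 Examples and limitations

The first two models simulated by Schmisser (2012) satisfy our assumptions for large enough $K$ and radii. Both have drift $-2x$. Take Gaussian errors and require honesty on $\Theta_1$, where the minimax rate for $d_\sigma$ is $(\log N)^{-1/2}$.

- For $\sigma=1$, the $L^2$ diameter of $\mathscr S_N\cap\Theta_1$ is of order $N^{-1/8}$.
- For $\sigma^2(x)=(1+x^2)/(2+x^2)$, it tends to zero faster than every power of $1/\log N$.

Some knowledge of the noise law is necessary. Let $\vartheta$ be uniform on $[0,2\pi]$, and consider the errors $\varepsilon_k+\gamma\sin\vartheta_k$, with i.i.d. copies $\vartheta_k$ and $\gamma=c(\log N)^{-(\alpha+1)/2}$. By (15) and (16) below, $\theta_*$ observed with these errors cannot be distinguished from an element of $\Theta_\alpha$ observed with Gaussian errors, at $d_\sigma$-distance of order $(\log N)^{-\alpha/2}$. A set which is honest for both noise laws thus gains nothing at $\theta_*$ under the perturbed law.

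If $\delta\to0$, the upper bounds apply to any subsample with a fixed step, but we do not claim optimality in that regime. We have not optimised the constants, and we do not address the numerical computation of $\mathscr S_N$.

## 5 Proofs

### 5.1 Preliminary results

The positive constants $C,c,q$ may change from line to line. They depend only on the quantities listed in Theorem 1, on $\eta$, and on any exponent explicitly introduced. A function is *tempered* if $|f|\le CV^q$, and $f\in\mathscr C^s$ means $f\in\mathscr C^s(C)$. The classes $\mathscr C^s$ are stable under sums and products. If $f\in\mathscr C^s$ and $1/f$ is tempered, then $1/f\in\mathscr C^s$.

For $\theta\in\Theta$, set $p=a\pi/2$, so that $p'/p=2b/a$. The generator and the Dirichlet form are

$$Lf=\tfrac12af''+bf'=\frac{(pf')'}{\pi},\qquad\mathscr E(f,g)=\int pf'g',\qquad \mathscr E(f)=\mathscr E(f,f).$$

The scalar product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and we put $\|f\|_n^2=\int V^nf^2\pi$ for integers $n\geq 1$. The form domain is $\{f\in L^2(\pi):\mathscr E(f)<\infty\}$, in which $C_c^\infty$ is dense. We write $P_t=e^{tL}$ and $P=P_\delta$. An index $0$ on $a,b,p,\pi,L,P$ or $\mathscr E$ refers to $\theta_0$.

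**Lemma 1.** *Let $\theta\in\Theta$.*

**(i)** *The density $\pi$ is bounded from above and below on every compact set, and $\pi(x)\le Ce^{-cx^2}$. For $x\ge0$ and $n\geq0$,*

$$\int_x^\infty V^n\pi\le CV^n(x)p(x),\qquad\int_x^\infty V^{-n}\pi\ge\frac{cV^{-n}(x)p(x)}{1+x}.$$

*The symmetric bounds hold for $x\le0$.*

**(ii)** *For integers $n\ge1$ and $t\geq0$, $P_tV^n\le e^{-nt/K}V^n+C_n$.*

**(iii)** $\|xf\|^2\le C(\|f\|^2+\mathscr E(f))$.

**(iv)** *The spectrum of $-L$ is discrete, and its first three eigenvalues are at most $C$. For every $\Lambda$, the eigenvalues below $\Lambda$ are simple and at least $c(\Lambda)$ apart.*

**Lemma 2.** *Let $\theta\in\Theta$.*

**(i)** *If $c\le\kappa\le1$, $\|f\|\le C$ and $(P-\kappa)f$ is tempered, then $f$ is tempered.*

**(ii)** *If $f$ is in the domain of $L$ and $Lf$ is tempered, then $f'$ is tempered.*

**(iii)** *If $\theta\in\Theta_\beta$, then $P$ maps tempered functions into $\mathscr C^{\beta+1}$.*

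In particular, an eigenfunction with bounded norm and eigenvalue is tempered, and so is its derivative. It belongs to $\mathscr C^{\beta+1}$ when $\theta\in\Theta_\beta$.

**Lemma 3.** *Let $\theta_0\in\Theta_\beta$. Let $\lambda_1<\lambda_2$ be the first two positive eigenvalues of $-L_0$, and let $v_1,v_2$ be normalised eigenfunctions, positive near $+\infty$. Then $v_1'>0$, and $v_1$ is a bijection of $\mathbb R$ with tempered inverse. The function $\rho=v_2'/v_1'$ belongs to $\mathscr C^{\beta+1}$ and satisfies*

$$\tfrac12a_0v_1'\rho'=\lambda_1v_1\rho-\lambda_2v_2. \tag{4}$$

*Moreover $\rho'>0$, and $1/v_1'$ and $1/\rho'$ are tempered.*

### 5.2 Proof of Theorem 1

The three distances are bounded on $\Theta$, so we may assume that $D$, and hence $\gamma$, is small.

**Step 1. Four functions attached to $\theta_0$.** Put $\kappa_j=e^{-\delta\lambda_j}$ and

$$\phi=v_2\circ v_1^{-1},\qquad G(z)=\int_0^z\phi'^2,\qquad\Psi(z)=\lambda_1zG(z)-\lambda_2\phi(z)^2 .$$

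We have $\phi'(v_1)=\rho$ and $\phi''(v_1)=\rho'/v_1'$. By Lemma 3, the functions $\phi,G,\Psi$ and their first two derivatives are tempered. Let

$$w=\Psi'(v_1)=\lambda_1G(v_1)+\lambda_1v_1\rho^2-2\lambda_2v_2\rho .$$

Since $(G(v_1))'=\rho^2v_1'$, we have $w\in\mathscr C^{\beta+1}$.

Set $c_w=\int wv_1\pi_0$. By Lemma 1 (iv), the operator $P_0-\kappa_1$ has a bounded inverse on the orthogonal complement of $v_1$. So there is a function $g$, bounded in $L^2(\pi_0)$, such that

$$w=c_wv_1+(P_0-\kappa_1)g. \tag{5}$$

Lemma 2 (i) shows that $g$ is tempered. Then $P_0g\in\mathscr C^{\beta+1}$ by Lemma 2 (iii), and (5) gives $g\in\mathscr C^{\beta+1}$.

If $\theta_0$ is an Ornstein–Uhlenbeck parameter, its eigenfunctions are Hermite polynomials. In that case $v_1,v_2,w,g$ are polynomials of degree at most three.

**Step 2. Removing the noise.** Let $k$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. For $\Omega\ge1$, let $S$ be convolution with $\Omega k(\Omega\,\cdot)$. For $f\in\mathscr C^{\beta+1}$, Taylor's formula gives

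$$|Sf-f|\le C\Omega^{-\beta-1}V^q,\qquad |(Sf)'|\le CV^q.$$

Define $\tilde v_2=Sv_2$, $\tilde w=Sw$, $\tilde g=Sg$ and $\tilde v_1=Sv_1/\int v_1(Sv_1)\pi_0$. In the Ornstein–Uhlenbeck case, take instead $\Omega=1$ and $\tilde f=f$ for the four functions. In both cases put

$$\Phi(x)=\Psi(\tilde v_1(0))+\int_0^x\tilde w\,\tilde v_1'.$$

Call *admissible* any polynomial in $V,\tilde v_1,\tilde v_2,\tilde w,\tilde g,\Phi$ with bounded degree and coefficients. Only finitely many are used below. By the Paley–Wiener bounds for $k$, an admissible $f$ is entire and $|f(z)|\le Ce^{C\Omega(1+|z|)}$.

Let $Z,Z'$ be independent standard Gaussian variables, and set $f^\sharp(z)=\mathbb Ef(z+i\tau Z)$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives $\mathbb Ef^\sharp(x+\tau Z')=f(x)$. Also $|f^\sharp(z)|\le Ce^{C\Omega^2+C\Omega|z|}$. Therefore the Taylor coefficients $f_j^\sharp$ satisfy

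$$\sum_{j\ge0}j!\,\omega^{-j}|f^\sharp_j|^2=\frac{\int_{\mathbb C}|f^\sharp(z)|^2e^{-\omega|z|^2}dz}{\int_{\mathbb C}e^{-\omega|z|^2}dz}\le Ce^{C\Omega^2}.$$

For admissible $f_1,f_2,f_3$, let

$$m_\theta(f_1,f_2,f_3)=\mathbb E_\theta\left[f_1(X_0)f_2(X_\delta)f_3(X_{2\delta})\right]=\int f_1^\sharp\otimes f_2^\sharp\otimes f_3^\sharp\,dQ_\theta.$$

The Cauchy–Schwarz inequality gives $|m_\theta-m_{\theta_0}|\le Ce^{C_1\Omega^2}D$ for some constant $C_1$. Outside the Ornstein–Uhlenbeck case, choose $\Omega^2=\log(1/D)/(2C_1)$. In both cases we obtain

$$|m_\theta-m_{\theta_0}|\le C\gamma^2,\qquad |\tilde f-f|\le C\gamma V^q\quad\text{for }f\in\{v_1,v_2,w,g\}. \tag{6}$$

Moreover $\tilde v_1'$ is tempered and $\int\tilde v_1v_1\pi_0=1$. Everything that follows also applies with $\theta_0$ in place of $\theta$.

**Step 3. Eigenfunctions.** By reversibility and the Markov property,

$$m_\theta(f_1,f_2,f_3)=\int(Pf_1)f_2(Pf_3)\pi.$$

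Hence $\langle f_1,Pf_2\rangle=m_\theta(f_1,f_2,1)$ and

$$\|Pf_1-f_2\|_n^2=m_\theta(f_1,V^n,f_1)-2m_\theta(f_1,V^nf_2,1)+m_\theta(1,V^nf_2^2,1).$$

For admissible functions, these quantities differ by $O(\gamma^2)$ from their values at $\theta_0$. We evaluate them at $\theta_0$ using (5), (6) and Lemma 1 (ii). For $j=1,2$ and every fixed $n$, this gives

$$\|(P-\kappa_j)\tilde v_j\|_n\le C\gamma,\qquad\|(P-\kappa_1)\tilde g+c_w\tilde v_1-\tilde w\|\le C\gamma, \tag{7}$$

as well as $\|\tilde v_j\|=1+O(\gamma)$ and

$$\langle\tilde v_j,(P-\kappa_j)\tilde v_j\rangle=\int(\tilde v_j-v_j)\,(P_0-\kappa_j)(\tilde v_j-v_j)\,\pi_0+O(\gamma^2)=O(\gamma^2). \tag{8}$$

By (7), $P$ has an eigenvalue $e^{-\delta\mu_j}$ within $C\gamma$ of $\kappa_j$. By Lemma 1 (iv), the rest of its spectrum is at distance at least $c$ from $\kappa_j$. Let $u_j$ be the orthogonal projection of $\tilde v_j$ on the corresponding eigenspace, and let $r_j=\tilde v_j-u_j$. Then $\|r_j\|\le C\gamma$. The left-hand side of (8) equals

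$$(e^{-\delta\mu_j}-\kappa_j)\|u_j\|^2+\langle r_j,(P-\kappa_j)r_j\rangle ,$$

so $|\mu_j-\lambda_j|\le C\gamma^2$. The functions $u_j$ and $u_j'$ are tempered by Lemma 2. Consequently

$$(P-\kappa_j)r_j=(P-\kappa_j)\tilde v_j+O(\gamma^2)u_j,\qquad\|(P-\kappa_j)r_j\|_n\le C\gamma. \tag{9}$$

For $n$ large, Jensen's inequality, symmetry and Lemma 1 (ii) give

$$\|Pr_j\|_n^2\le\int(PV^n)r_j^2\pi\le\frac{\kappa_j^2}4\|r_j\|_n^2+C\|r_j\|^2 .$$

Since $\kappa_jr_j=Pr_j-(P-\kappa_j)r_j$, we conclude that, for every fixed $n$,

$$\|r_j\|_n+\|u_j-v_j\|_n\le C\gamma,\qquad|\mu_j-\lambda_j|\le C\gamma^2. \tag{10}$$

When $\theta=\theta_0$, the normalisation of $\tilde v_1$ gives $u_1=v_1$.

**Step 4. The energy identity.** Set $J=\mathscr E(\phi(u_1)-u_2)$, which is finite. Our goal is $J\le C\gamma^2$. By the chain rule,

$$\mathscr E(\phi(u_1))=\mathscr E(u_1,G(u_1))=\mu_1\langle u_1,G(u_1)\rangle .$$

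Since $u_2$ is an eigenfunction,

$$J=\mu_1\langle u_1,G(u_1)\rangle-\mu_2\|\phi(u_1)\|^2+\mu_2\|\phi(u_1)-u_2\|^2 .$$

As $\phi(v_1)=v_2$, (10) gives $\|\phi(u_1)-u_2\|\le C\gamma$. Thus

$$J=\int\Psi(u_1)\pi+O(\gamma^2),\qquad\text{whereas}\qquad\int\Psi(v_1)\pi_0=\mathscr E_0(v_2)-\lambda_2=0.$$

Taylor's formula and (10) yield

$$\int\Psi(u_1)\pi=\int\Psi(\tilde v_1)\pi-\langle\Psi'(\tilde v_1),r_1\rangle+O(\gamma^2).$$

By (6), (7) and (10), the function $\Psi'(\tilde v_1)$ is within $C\gamma$ of $c_wu_1+(P-\kappa_1)\tilde g$ in $L^2(\pi)$. Using $\langle u_1,r_1\rangle=0$, symmetry and (9), we get

$$\langle\Psi'(\tilde v_1),r_1\rangle=\langle\tilde g,(P-\kappa_1)\tilde v_1\rangle+O(\gamma^2).$$

Let $H=\Psi(\tilde v_1)-\Phi$. Then $H(0)=0$ and $H'=(\Psi'(\tilde v_1)-\tilde w)\tilde v_1'$, so $|H|+|H'|\le C\gamma V^q$. We have shown that

$$\int\Psi(u_1)\pi=\int\Phi\,\pi-\langle\tilde g,(P-\kappa_1)\tilde v_1\rangle+\int H\pi+O(\gamma^2).$$

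Subtract the same identity written for $\theta_0$. The first two terms on the right are combinations of admissible moments, so they cancel up to $O(\gamma^2)$. Hence

$$J\le C\gamma^2+\left|\int H(\pi-\pi_0)\right|. \tag{11}$$

**Step 5. What the energy controls.** We claim that there is a fixed $n$ such that, for every locally absolutely continuous $\zeta$,

$$\left|\int\zeta\,(au_1'-a_0v_1')\,\pi\right|\le C(\gamma+\sqrt J)\left(\|\zeta\|_n+\|\zeta'\|_n\right). \tag{12}$$

We may assume that the right-hand side is finite. Since $|\phi'(u_1)-\rho|\,|u_1'|\le CV^q|u_1-v_1|$, (10) gives

$$\|\rho u_1'-u_2'\|\le C(\gamma+\sqrt J).$$

Put $\psi=\zeta/\rho'$. By Lemma 3, $1/\rho'\in\mathscr C^1$. We have

$$\begin{aligned}\int p\,\psi'(\rho u_1'-u_2')&=\mathscr E(\psi\rho,u_1)-\mathscr E(\psi,u_2)-\int p\,\psi\rho'u_1'\\&=\int\psi(\mu_1\rho u_1-\mu_2u_2)\pi-\frac12\int\zeta au_1'\pi .\end{aligned}$$

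The left-hand side is at most $C(\gamma+\sqrt J)\|\psi'\|$ in absolute value. By (10) and (4), the first integral on the last line equals $\frac12\int\zeta a_0v_1'\pi+O(\gamma\|\zeta\|_n)$. This proves (12).

**Step 6. Stein's equation.** Let $\bar H=H-\int H\pi_0$ and

$$\xi(x)=\frac1{p_0(x)v_1'(x)}\int_{-\infty}^x\bar H\pi_0=-\frac1{p_0(x)v_1'(x)}\int_x^\infty\bar H\pi_0 .$$

Since $(p_0v_1')'=-\lambda_1v_1\pi_0$, this function solves

$$\tfrac12a_0v_1'\xi'-\lambda_1v_1\xi=\bar H .$$

Lemma 1 (i) and Lemma 3 give $|\xi|\le C\gamma V^q$. As $1/(a_0v_1')\in\mathscr C^1$, the equation then gives $|\xi'|+|\xi''|\le C\gamma V^q$ almost everywhere.

Integrate the equation against $\pi$, and subtract the identity $\frac12\int au_1'\xi'\pi-\mu_1\langle u_1,\xi\rangle=0$. We find

$$\int H(\pi-\pi_0)=\frac12\int\xi'(a_0v_1'-au_1')\pi+\langle\mu_1u_1-\lambda_1v_1,\xi\rangle .$$

By (10) and (12), this is $O(\gamma(\gamma+\sqrt J))$. So (11) becomes $J\le C\gamma^2+C\gamma\sqrt J$, and therefore $J\le C\gamma^2$.

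**Step 7. Proof of (i).** Let $\chi\in H_0^1(A)$ with $\|\chi'\|_{L^2(A)}\le1$, extended by zero. On $A$, the function $p$ is bounded from below and Lipschitz, uniformly over $\Theta$, because $p'=b\pi$. Apply (12) to $\zeta=\chi/(2pa_0v_1')$:

$$\left|\int_A\chi\left(\frac{u_1'}{a_0v_1'}-\frac1a\right)\right|\le C\gamma .$$

An integration by parts and (10) give

$$\left|\int_A\chi\,\frac{u_1'-v_1'}{a_0v_1'}\right|=\left|\int_A\left(\frac{\chi}{a_0v_1'}\right)'(u_1-v_1)\right|\le C\gamma .$$

Together these bounds give $\|1/a-1/a_0\|_{-1}\le C\gamma$.

**Step 8. Proof of (ii).** Let $F\in C^s(A)$ and let $j<s$ be an integer. Approximating $F$ by Taylor polynomials on $m$ equal subintervals gives

$$\|F^{(j)}\|_{L^2}\le C\left(m^j\|F\|_{L^2}+m^{j-s}\|F\|_{C^s}\right).$$

Optimising in $m$,

$$\|F^{(j)}\|_{L^2}\le C\|F\|_{L^2}^{1-j/s}\|F\|_{C^s}^{j/s}. \tag{13}$$

Apply this with $s=\alpha+1$ and $j=1$ to the centred primitive of $1/a-1/a_0$. The bound on $d_\sigma$ follows.

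The bound on $d_b$ is trivial for $\alpha=1$. For $\alpha>1$, both $u_1$ and $v_1$ belong to $\mathscr C^{\alpha+1}$. By (10) and (13), $\|u_1-v_1\|_{H^2(A)}\le C\gamma^{(\alpha-1)/(\alpha+1)}$. The two eigenvalue equations give

$$(b_0-b)v_1'=\mu_1u_1-\lambda_1v_1+b(u_1'-v_1')+\tfrac12a(u_1''-v_1'')+\tfrac12(a-a_0)v_1''.$$

Since $v_1'\ge c$ on $A$, the bound on $d_b$ follows. $\square$

### 5.3 Proof of Theorem 2

Let $f(U_1)$ be square integrable, and let $l\ge k+3$. The triples $U_k$ and $U_l$ involve different errors. By the Markov property, the covariance of $f(U_k)$ and $f(U_l)$ equals $\langle f_1,P^{l-k-2}f_2\rangle$. Here $f_1$ and $f_2$ are their centred conditional expectations given $X_{(k+1)\delta}$ and $X_{(l-1)\delta}$ respectively. Lemma 1 (iv) provides a uniform spectral gap, so

$$\operatorname{Var}_\theta\left(\frac1N\sum_{k=1}^Nf(U_k)\right)\le\frac CN\,\mathbb E_\theta f(U_1)^2 .$$

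Summing over the monomials and using Hölder's inequality,

$$\mathbb E_\theta\,\mathscr D(\hat Q_N,Q_\theta)^2\le\frac CN\,\mathbb E_\theta e^{\omega|U_1|^2}\le\frac CN\,\mathbb E_\theta e^{3\omega Y_0^2}.$$

This proves (3), and Markov's inequality gives the coverage.

If $\theta_0\in\mathscr S_N$, every $\theta\in\mathscr S_N$ satisfies $\mathscr D(Q_\theta,Q_{\theta_0})\le2\sqrt{C_0/(\eta N)}$. Theorem 1 and the triangle inequality give the bounds on the diameters for large $N$. The remaining values of $N$ are absorbed in the constant. $\square$

### 5.4 Proof of Theorem 3

**A family of diffusions.** Let $X^*$ be the stationary process with parameter $\theta_*$. For $0<h\le1$ and $0<\gamma\le h/2$, let $F(x)=x+\gamma\sin(x/h)$. By Itô's formula, $F(X^*)$ is a stationary diffusion. Its parameter $\theta_{\gamma,h}=(a,b)$ is given, at $y=F(ht)$, by

$$a(y)=a_*\left(1+\frac\gamma h\cos t\right)^2,\qquad b(y)=-\lambda(y-\gamma\sin t)\left(1+\frac\gamma h\cos t\right)-\frac{a_*\gamma}{2h^2}\sin t .$$

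Here $t+(\gamma/h)\sin t=y/h$. So $\cos t$ and $\sin t$ are functions of $y/h$ whose derivatives of each order are uniformly bounded. For $s\ge1$, it follows that on $[y-1,y+1]$

$$\|a-a_*\|_{C^s}\le C\gamma h^{-s-1},\qquad\|b-b_*\|_{C^{s-1}}\le C\gamma h^{-s-1}(1+|y|).$$

By Assumption 4, there is $c_1\in(0,1/2]$ such that, for $s\in\{\alpha,\beta\}$,

$$\gamma\le c_1h^{s+1}\quad\Longrightarrow\quad\theta_{\gamma,h}\in\Theta_s. \tag{14}$$

Moreover $t=y/h+O(\gamma/h)$. Hence, uniformly on $A$, as $h$ and $\gamma/h$ tend to zero,

$$\frac1a-\frac1{a_*}=-\frac{2\gamma}{a_*h}\left(\cos\frac yh+o(1)\right),\qquad b-b_*=-\frac{a_*\gamma}{2h^2}\left(\sin\frac yh+o(1)\right). \tag{15}$$

**The frequency is invisible.** Let $\bar{\mathbb P}_\gamma$ be the law of the data $X^*_{k\delta}+\varepsilon_k+\gamma\sin\vartheta_k$, where the $\vartheta_k$ are uniform on $[0,2\pi]$ and independent of everything else. This law does not depend on $h$. We prove that, for some $s_1>0$,

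$$\|\mathbb P_{\theta_{\gamma,h}}-\bar{\mathbb P}_\gamma\|_{TV}\le CNe^{-s_1^2/(2h^2)}. \tag{16}$$

Condition on the midpoints $X^*_{(k+1/2)\delta}$, $k\in\mathbb Z$, whose law is the same in both models. The variables $X^*_{k\delta}$ are then independent and Gaussian, with a fixed variance $s_0^2>0$. It is enough to compare the conditional laws of one observation.

Let $f$ be the conditional density of $X^*_{k\delta}$, and let $\varphi$ be the density of $\varepsilon_k$. In the first model, the observation has conditional density

$$\int f(x)\varphi(y-x-\gamma\sin(x/h))\,dx.$$

Expand $t\mapsto\varphi(y-x-\gamma\sin t)$ in a Fourier series. The term of index $m$ in the density is

$$\frac1{2\pi}\int_0^{2\pi}e^{-imt}\int f(x)\varphi(y-\gamma\sin t-x)e^{imx/h}\,dx\,dt .$$

For $m=0$, this is the conditional density in the second model. The product $f(x)\varphi(z-x)$ equals $(f*\varphi)(z)$ times a Gaussian density in $x$, with variance $s_1^2=s_0^2\tau^2/(s_0^2+\tau^2)$. So the term of index $m$ has $L^1(dy)$ norm at most $e^{-m^2s_1^2/(2h^2)}$. Summing over $m\ne0$ and over the observations proves (16).

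Set $h_N=s_1/(2\sqrt{\log N})$. The right-hand side of (16) is $O(1/N)$ for all $h\le h_N$.

**Proof of (i).** Let $M$ be a large constant, and take

$$\gamma=c_1(h_N/M)^{\beta+1},\qquad h=(\gamma/c_1)^{1/(\alpha+1)}\le h_N/M,\qquad\theta_0=\theta_{\gamma,h_N},\qquad\theta_1=\theta_{\gamma,h}.$$

By (14), $\theta_0\in\Theta_\alpha\cap\Theta_\beta$ and $\theta_1\in\Theta_\alpha$. By (16), $\|\mathbb P_{\theta_0}-\mathbb P_{\theta_1}\|_{TV}\le\eta$ for large $N$.

The expansions (15) remain true for the difference between $\theta_1$ and $\theta_0$, with $o(1)$ replaced by $O(1/M)+o(1)$. For $M$ large enough, this gives

$$d_{-1}(\theta_0,\theta_1)\ge c\gamma,\qquad d_\sigma(\theta_0,\theta_1)\ge\frac{c\gamma}h,\qquad d_b(\theta_0,\theta_1)\ge\frac{c\gamma}{h^2}. \tag{17}$$

For the first inequality, test against $\chi(y)\cos(y/h)$, where $\chi\geq0$ is a fixed smooth bump supported in $A$. This test function has $H^1$ norm of order $1/h$.

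Under $\mathbb P_{\theta_0}$, the set $\mathscr S$ contains both $\theta_0$ and $\theta_1$ with probability at least $1-3\eta$. Since $\gamma\asymp r_N$ and $h\asymp r_N^{1/(\alpha+1)}$, (17) gives the three bounds. When $\alpha=\beta$, both parameters lie in $\Theta_\beta$, and the usual two-point argument gives the statement on estimators.

**Proof of (ii).** Let $\vartheta'$ be an independent copy of $\vartheta$. The $\chi^2$ divergence of the law of $\varepsilon_0+\gamma\sin\vartheta$ from $\mathscr N(0,\tau^2)$ is

$$\mathbb E\exp(\gamma^2\sin\vartheta\sin\vartheta'/\tau^2)-1\le C\gamma^4,$$

because the linear term has mean zero. Conditioning on $X^*$ and using Pinsker's inequality, we get $\|\bar{\mathbb P}_\gamma-\mathbb P_{\theta_*}\|_{TV}\le C\sqrt N\gamma^2$.

Take $\gamma=c_2N^{-1/4}$ with $c_2$ small, $h=(\gamma/c_1)^{1/(\alpha+1)}$, $\theta_0=\theta_*$ and $\theta_1=\theta_{\gamma,h}\in\Theta_\alpha$. For large $N$ we have $h\le h_N$, so $\|\mathbb P_{\theta_0}-\mathbb P_{\theta_1}\|_{TV}\le\eta$. The inequalities (17) follow from (15), and we conclude as in (i). $\square$

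## A Proofs of Lemmas 1, 2 and 3

### A.1 Proof of Lemma 1

**(i)** We have $|p'/p|\le C(1+|x|)$ everywhere, and $p'/p\le-cx$ for $x\ge C$. The symmetric bound holds on the left. Also $p/\pi$ is bounded from above and below. This gives the bounds on $\pi$.

It also gives $p(y)\le Cp(x)e^{-c(y-x)}$ for $y\ge x\ge0$, hence the first integral bound. For the second, integrate only over $[x,x+1/(1+x)]$, where $p\ge cp(x)$.

**(ii)** Assumption 1 gives

$$LV^n=nV^{n-1}(2xb+a)+2n(n-1)ax^2V^{n-2}\le-\frac nKV^n+C_n .$$

Apply Itô's formula, with localisation, to $e^{nt/K}V^n(X_t)$.

**(iii)** For $f\in C_c^\infty$, we have $\int(-LV)f^2\pi=4\int pxff'$ and $-LV\ge2x^2/K-3K$. Hence $\|xf\|^2\le C\|f\|^2+C\|xf\|\mathscr E(f)^{1/2}$. The result follows, and extends by density.

**(iv)** By (iii) and Rellich's theorem, the form domain embeds compactly in $L^2(\pi)$. So the spectrum is discrete. The min-max principle, applied to three fixed bumps with disjoint supports, bounds the first three eigenvalues.

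Let $u,\tilde u$ be orthonormal eigenfunctions with eigenvalues $\mu,\tilde\mu\le\Lambda$, and set $\Delta=|\mu-\tilde\mu|$. The function $p(u'\tilde u-u\tilde u')$ is integrable, and its derivative is $(\tilde\mu-\mu)u\tilde u\pi$. It therefore vanishes at infinity and is bounded by $\Delta$.

Thus the matrix formed by the values of $u,\tilde u$ and their derivatives at $0$ has determinant $O(\Delta)$. Its smallest singular value is $O(\sqrt\Delta)$. So some linear combination $f$ of $u$ and $\tilde u$ satisfies

$$\|f\|=1,\qquad|f(0)|+|f'(0)|\le C\sqrt\Delta,\qquad\|(L+\mu)f\|\le\Delta .$$

By Gronwall's lemma, $|f|\le C_B(\sqrt\Delta+\Delta)$ on $[-B,B]$. By (iii), $\int_{-B}^Bf^2\pi\ge1/2$ for some $B=B(\Lambda)$. Hence $\Delta\ge c(\Lambda)$. $\square$

### A.2 Proof of Lemma 2

**(i)** The spectral theorem gives $\|Pz\|^2+\mathscr E(Pz)\le C\|z\|^2$ for all $z\in L^2(\pi)$. So $Pz$ is bounded by $C_B\|z\|$ on $[-B,B]$, and $\|xPz\|\le C\|z\|$ by Lemma 1 (iii). In particular, $f$ is locally bounded.

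Choose $n$ such that $|(P-\kappa)f|\le CV^n$ and $PV^n\le\kappa V^n/2+C_n$. Next choose $B$ such that $PV^n\le3\kappa V^n/4$ outside $[-B,B]$ and $\|xPz\|\le\kappa B\|z\|/2$ for all $z$. Finally, let $M$ be a large constant and $z=(|f|-MV^n)_+$. Then $z$ vanishes on $[-B,B]$, and outside this interval

$$\kappa|f|\le P|f|+CV^n\le Pz+\left(\tfrac34\kappa M+C\right)V^n\le Pz+\kappa MV^n .$$

Hence $\kappa z\le Pz$, and

$$\kappa\|z\|^2\le\langle z,Pz\rangle\le B^{-1}\|z\|\,\|xPz\|\le\tfrac12\kappa\|z\|^2 .$$

So $z=0$.

**(ii)** The function $pf'$ and its derivative $(Lf)\pi$ are integrable. Therefore

$$p(x)f'(x)=\int_{-\infty}^x(Lf)\pi=-\int_x^\infty(Lf)\pi,$$

and Lemma 1 (i) applies.

**(iii)** Let $f$ be tempered, and put $T_k(t,x)=L^kP_tf(x)$. Then $T_{k+1}=\partial_tT_k$ and $\pi\,\partial_tT_k=(pT_k')'$. By Lemma 1 (ii), $T_0$ is tempered, uniformly in $t$.

Fix $x_0$ and let $\ell=c/(1+|x_0|)$, with $c^2\le\delta/2$. On the cylinder $\{|t-\delta|\le\ell^2,\ |x-x_0|\le\ell\}$, both $p/p(x_0)$ and $\pi/p(x_0)$ are bounded from above and below. Multiply the equation by $\chi^2T_k$, and then by $\chi^2T_{k+1}$, where $\chi(t,x)$ is a cut-off function. Integration by parts gives the Caccioppoli inequalities

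$$\|T_k'\|_{L^2(I')}\le C\ell^{-1}\|T_k\|_{L^2(I)},\qquad\|T_{k+1}\|_{L^2(I')}\le C\ell^{-1}\|T_k'\|_{L^2(I)},$$

for concentric cylinders $I'\subset I$ whose sizes are distinct fixed fractions of the initial one.

By iteration, the $L^2$ norms of $T_k,T_k',T_{k+1},T_{k+1}'$ on a smaller such cylinder are at most $CV(x_0)^q$. The one-dimensional Sobolev inequality, applied in each variable, then bounds $T_k(\delta,x_0)$, at the cost of a power of $\ell^{-1}$. So $L^kPf$ is tempered for every $k$.

Now let $u$ be tempered and in the domain of $L$, with $Lu\in\mathscr C^s$. By (ii), $u'$ is tempered. Repeated use of $u''=2(Lu-bu')/a$ gives $u\in\mathscr C^{\min(s+2,\beta+1)}$. Apply this successively to $L^{k-1}Pf,\dots,Pf$, where $2k\ge\beta+1$. $\square$

### A.3 Proof of Lemma 3

We use Sturm's oscillation theorem. For a Sturm–Liouville operator with separated boundary conditions, bounded from below and with discrete spectrum, the eigenfunction of index $j\geq0$ has exactly $j$ zeros (Weidmann, 1987, Chapter 14). These zeros are simple. So $v_1$ has successive signs $(-,+)$, and $v_2$ has signs $(+,-,+)$.

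*Signs.* The function $F_j=p_0v_j'$ vanishes at $\pm\infty$, and $F_j'=-\lambda_jv_j\pi_0$. Hence $F_1>0$, and $F_2$ changes sign exactly once, from negative to positive. So does $\rho$. Substituting $v_2'=\rho v_1'$ in $L_0v_2=-\lambda_2v_2$ gives (4).

Following the classical transformation of Crum (1955), set

$$\pi_1=p_0v_1'^2,\qquad\nu=\tfrac12a_0\pi_1\rho'=\lambda_1v_1F_2-\lambda_2v_2F_1 .$$

Then $\nu(\pm\infty)=0$ and $\nu'=-(\lambda_2-\lambda_1)\rho\pi_1$. Therefore $\nu>0$ and $\rho'>0$. We also have

$$F_1(x)=\lambda_1\int_x^\infty v_1\pi_0,\qquad\nu(x)=(\lambda_2-\lambda_1)\int_x^\infty\rho\,\pi_1 , \tag{18}$$

where $\lambda_1\ge c$ and $\lambda_2-\lambda_1\geq c$ by Lemma 1 (iv).

*Lower bounds.* Suppose that $f$ is increasing and tempered, that $cV^{-q}\pi_0\le m\le CV^q\pi_0$, and that $\int fm=0$ and $\int f^2m\ge c$. Since $\int f^4m\le C$, Hölder's inequality gives $\int f_+m=\int f_-m\ge c$. The tails of these integrals are uniformly small. So there is a constant $B$ such that $f(B)\ge c$ and $f(-B)\le-c$.

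If $f(x)\ge0$, then $x>-B$, and Lemma 1 (i) gives

$$\int_x^\infty fm\ge c\int_{\max(x,B)}^\infty m\ge c\,p_0(x)V(x)^{-q}.$$

If $f(x)<0$, the same bound follows by symmetry from $\int_x^\infty fm=-\int_{-\infty}^xfm$.

Apply this first with $(f,m)=(v_1,\pi_0)$. By (18), $1/v_1'$ is tempered, and hence so is $\rho$. Apply it next with $(f,m)=(\rho,\pi_1)$, noting that $\int\rho\,\pi_1=0$ and $\int\rho^2\pi_1=\lambda_2$. By (18), $1/\rho'$ is tempered.

*Growth and regularity.* For $x\ge B$, (18) and Lemma 1 (i) give $v_1'(x)\ge cv_1(x)/(1+x)$. Hence $v_1(x)\ge c(1+x)^c$, and the same argument applies on the left. So $v_1$ is onto and its inverse is tempered.

Finally, $v_1,v_2\in\mathscr C^{\beta+1}$ and $1/v_1'\in\mathscr C^\beta$, so $\rho\in\mathscr C^\beta$. Then (4) gives $\rho'\in\mathscr C^\beta$. $\square$
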